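# Near Instance Optimal Model Selection for Pure Exploration with Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection in pure exploration when the nested hypothesis classes are arbitrary. The change-of-measure lower bound describes the cost of verifying an answer, and for nonlinear classes, finding the answer can cost exponentially more. We show that this gap closes when the lower bound is evaluated in the tripled class $\mathcal H+\mathcal H-\mathcal H$. Our algorithm is not told the true class $\mathcal H$, and it attains this instance-dependent bound at every confidence level, up to the entropy of $\mathcal H$ and a selection overhead. For linear bandits with an unknown set of $s$ relevant features, it competes with every $\delta$-PAC algorithm for $3s$-sparse models, on every action set. No algorithm can do the same with $3s-1$ in place of $3s$. We also give fixed budget guarantees for transductive problems, with a validation cost that we prove necessary.

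## 1 INTRODUCTION

In pure exploration, a learner samples actions adaptively to answer a question about an unknown reward function, such as which arm is best. It either minimizes the number of samples at a prescribed confidence, or minimizes the error probability at a prescribed budget. For linear rewards, the instance-dependent lower bound is an experimental design problem, and elimination algorithms nearly attain it (Soare et al., 2014; Fiez et al., 2019).

Zhu, Katz-Samuels and Nowak (2022) introduced model selection to this problem. When only the first $d_\star$ features matter, they adapt to the lower bound of the $d_\star$-dimensional model without knowing $d_\star$. Their method requires the classes to form a chain of subspaces, so the learner must know in which order to add features. This excludes an unknown subset of features, several competing feature maps, an unknown rank and an unknown network width.

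For such classes, instance optimality is poorly understood even when the class is known. The lower bound is attainable as $\delta\to0$ (Chernoff, 1959; Garivier and Kaufmann, 2016), but the finite-confidence bounds for general structures have additive terms that grow polynomially with the number of arms (Degenne et al., 2019). Wagenmaker and Foster (2023) show, for regret, that learning the optimal allocation has its own cost, which they capture with an additional complexity measure. The extended teaching dimension and the decision-estimation coefficient apply to general classes, but they measure worst-case difficulty (Katz-Samuels et al., 2021; Foster et al., 2021). Bounds for sparse bandits that are logarithmic in the ambient dimension assume well-conditioned action sets (Hao et al., 2020; Yavas and Tan, 2024).

We show that the classical lower bound is enough, provided the alternatives may be combinations $f+f'-g$ of three hypotheses. In common hierarchies, this moves the benchmark from sparsity $s$ to $3s$, or from rank or width $k$ to $3k$. To our knowledge, this is the first finite-confidence guarantee for arbitrary classes that is controlled by a change-of-measure lower bound and an entropy alone.

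### 1.1 Contribution and Outline

- In Section 3, we define the benchmark and prove the structural lemma behind it. We show that tripling is necessary: there are $s$-sparse instances in $\mathbb R^D$ whose complexity against $(3s-1)$-sparse alternatives is at most 48, and on which every algorithm needs $\Omega(D/s)$ samples.
- In Section 4, we prove our main result, Theorem 3. It covers arbitrary nested classes and every question with convex answer regions. For best arm identification in scale-invariant classes, Theorem 4 makes the selection overhead logarithmic. This includes feature selection, non-nested feature maps and the setting of Zhu et al. (2022).
- In Section 5, we treat the fixed budget setting without requiring that target arms can be pulled, a case left open by Zhu et al. (2022). We also show that a validation cost, measured in the largest class, cannot be avoided.

## 2 PROBLEM SETTING

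The learner is given a finite action set $\mathcal X$ and a finite target set $\mathcal Z$. The unknown reward function is $h:\mathcal X\cup\mathcal Z\to\mathbb R$. In round $t$, the learner pulls $X_t\in\mathcal X$ and observes $R_t=h(X_t)+\xi_t$. The noise $\xi_t$ is centered and 1-sub-Gaussian given $X_t$ and the past. We write $\|f\|_\infty:=\max_{x\in\mathcal X}|f(x)|$ and assume $h\in\mathbb B:=\{f:\|f\|_\infty\le1\}$.

A *question* is a family of pairwise disjoint convex sets $C_a$ of functions. We write $a(f)=a$ if $f\in C_a$, and assume that $h$ has an answer $a_\star$. Best arm identification corresponds to
$$C_z=\{f:f(z)>f(z')\text{ for all }z'\in\mathcal Z\setminus\{z\}\}.$$
In this case, $z_\star$ is the best arm and $\Delta_z:=h(z_\star)-h(z)$. Top-$k$ identification, thresholding, ranking and combinatorial pure exploration also have convex regions.

**Definition 1 ($\delta$-PAC).** An algorithm with stopping time $\tau$ and output $\widehat a$ is $\delta$-PAC on a class $\mathcal G$ if $\mathbb P_g(\tau<\infty,\ g\notin C_{\widehat a})\le\delta$ for every $g\in\mathcal G$.

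**Definition 2 (Unverifiable sample complexity; Katz-Samuels and Jamieson, 2020).** An algorithm has unverifiable sample complexity at most $N$ on $h$ if, with probability at least $1-\delta$, it recommends $a_\star$ at every round $t\ge N$.

**The Model Selection Problem.** The learner is given arbitrary function classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. The smallest index $k_\star$ with $h\in\mathcal H_{k_\star}$ is unknown. An algorithm that stops must exclude alternatives from every class, so, like Zhu et al. (2022), we measure performance by Definition 2. Our running example is the *sparse hierarchy*, where $\mathcal X,\mathcal Z\subset\mathbb R^D$ and $\mathcal H_s=\{\langle\theta,\cdot\rangle:\|\theta\|_0\le s\}$.

**Additional Notations.** A *design* is a distribution $\lambda$ on $\mathcal X$. We set $\langle f,g\rangle_\lambda:=\sum_x\lambda_xf(x)g(x)$ and $\|f\|_\lambda^2:=\langle f,f\rangle_\lambda$. A *cone* is a set closed under multiplication by positive scalars; it need not be convex.

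Let $N_k(\varepsilon)\ge1$ be the least number of sets of $\|\cdot\|_\infty$-diameter at most $\varepsilon$ that cover $\mathcal H_k\cap\mathbb B$. If the question is best arm identification and $\mathcal H_k$ is a union of $M_k$ convex cones, we replace $N_k(\varepsilon)$ by $\min\{N_k(\varepsilon),M_k|\mathcal Z|\}$. The *entropy* at level $k$ is
$$\mathsf E_k(\varepsilon):=\log\sum_{i\le k}N_i(\varepsilon).$$
All constants in $O(\cdot)$ are universal.

## 3 TOWARDS THE TRUE SAMPLE COMPLEXITY

For a function $f$ that has an answer and a class $\mathcal G$, define $\rho(f;\mathcal G)$ by
$$\frac1{\rho(f;\mathcal G)}:=\max_\lambda\ \inf_{g\in\mathcal G\setminus C_{a(f)}}\|f-g\|_\lambda^2 .$$
The maximum exists by upper semicontinuity. The following lower bound is standard (Kaufmann et al., 2016; Garivier and Kaufmann, 2016).

**Theorem 1.** *Let $\xi_t\sim\mathcal N(0,1)$, $\delta\le0.15$ and $h\in\mathcal G$. Every algorithm that is $\delta$-PAC on $\mathcal G$ satisfies $\mathbb E_h[\tau]\ge2\rho(h;\mathcal G)\log\frac1{2.4\delta}$.*

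For $f\in\mathcal H_k$, our benchmark is
$$\rho_k(f):=\rho(f;\ f+\mathcal H_k-\mathcal H_k).\tag{1}$$
We write $\rho_k^\star:=\max\{1,\rho_k(h)\}$. By inclusion,
$$\rho(h;\mathcal H_k)\le\rho_k(h)\le\rho(h;\mathcal H_k+\mathcal H_k-\mathcal H_k).$$
For a subspace, the three quantities coincide, and for best arm identification they equal the complexity measure of Zhu et al. (2022). In the sparse hierarchy, $\rho_s(h)\le\rho(h;\mathcal H_{3s})$.

For a *margin* $m>0$, let $\mathcal S_k(m)$ be the set of $f\in\mathcal H_k\cap\mathbb B$ that have an answer and satisfy $\rho_k(f)\le m^{-2}$. Since $\mathcal H_k-\mathcal H_k$ is symmetric, the last condition says exactly that some design $\lambda_f$ satisfies
$$u\in\mathcal H_k-\mathcal H_k,\quad\|u\|_{\lambda_f}<m\quad\Longrightarrow\quad f\pm u\in C_{a(f)}.\tag{2}$$

The design $\lambda_f$ is tailored to $f$. The next lemma shows that such designs are also informative about other hypotheses.

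**Lemma 1.** *Let $f,f'\in\mathcal S_k(m)$ and $g\in\mathcal H_k$. Unless $f,f',g$ lie in one answer region,*
$$\max\big\{\|f'-g\|_{\lambda_f},\ \|f-g\|_{\lambda_{f'}}\big\}\ge m.$$

*Proof.* Suppose both norms are below $m$. By (2), the function $f+f'-g$ lies in both $C_{a(f)}$ and $C_{a(f')}$. Hence $a(f)=a(f')=:a$. By (2) again, $f-(f'-g)$ and $f'-(f-g)$ lie in $C_a$. Their midpoint is $g$, so $g\in C_a$. ∎

### 3.1 Failure of Smaller Benchmarks

One might hope to compete with $\rho(h;\mathcal H_s)$ in the sparse hierarchy or, by analogy with compressed sensing, with $\rho(h;\mathcal H_{2s})$. Both are out of reach, even when $s$ is known.

**Theorem 2.** *Let $s\ge1$, $K\ge2$ and $D=sK$. There are $\mathcal Z\subseteq\mathcal X\subset\mathbb R^D$ and $K$ best arm instances $h\in\mathcal H_s\cap\mathbb B$, with all gaps equal to 1 and $\rho(h;\mathcal H_{3s-1})\le48$, such that any algorithm that is correct with probability at least $1/2$ on each of them after $n$ pulls has $n\ge D/(2s)-1$.*

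The construction hides the informative action among many others, as in the lower bounds of Wagenmaker and Foster (2023). Its new feature is that alternatives with $3s-1$ coordinates cannot reveal this difficulty.

An entropy factor is also needed, however much the class of alternatives is enlarged.

**Proposition 1.** *Let $\xi_t\sim\mathcal N(0,1)$, $\varepsilon\in(0,1]$ and $D=sq$ with $q\ge256$. There is a family of best arm instances $h\in\mathcal H_s\cap\mathbb B$ with $\rho(h;\mathcal H_D)\le4/\varepsilon^2$ such that any algorithm that is correct with probability at least $1/2$ on each of them after $n$ pulls has $n\ge s\log(D/s)/(8\varepsilon^2)$.*

**Why Convex Answer Regions?** Take $\mathcal X=\mathcal Z=[K]$ and ask whether $\max_xh(x)>1/2$. The region for "yes" is not convex. Let $\mathcal H_1=\{0\}$ and $\mathcal H_2=\{0,e_1,\dots,e_K\}$. Then $\rho_1(0)=0$ and $\rho_2(e_i)\le4$. However, $\mathbb P_{e_i}(\text{yes})\le\mathbb P_0(\text{yes})+\mathbb P_0(\text{arm }i\text{ is pulled})$. Success probability $0.9$ on all instances therefore takes $0.8K$ pulls.

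## 4 FIXED CONFIDENCE SETTING

Our main algorithm (Algorithm 2) calls a subroutine (Algorithm 1) that eliminates *pairs* of conflicting hypotheses. We describe the subroutine first. It uses two properties of a set of pairs $\mathcal P\subseteq\mathbb B\times\mathbb B$.

- $\mathcal P$ is *$\sigma$-separated* if, for every finitely supported random pair in $\mathcal P$, a uniformly chosen member $F$ of that pair satisfies $\max_{x\in\mathcal X}\operatorname{Var}F(x)\ge\sigma^2$.
- A set $K$ is *$\varepsilon$-convex* if every point of its convex hull is within $\|\cdot\|_\infty$-distance $\varepsilon$ of a point of $K$. An *$\varepsilon$-cover* of $\mathcal P$ of size $N$ is a representation $\mathcal P=\bigcup_{i=1}^NK_{i,0}\times K_{i,1}$ by nonempty $\varepsilon$-convex sets, called *cells*.

We index cells by $c\in[N]\times\{0,1\}$. Let $\overline K_c\subseteq[-1,1]^{\mathcal X}$ be the closed convex hull of the restrictions to $\mathcal X$ of the functions in $K_c$.

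> **Algorithm 1** Pair Elimination
>
> **Input:** $\sigma$, a $(\sigma/2)$-cover of $\mathcal P$ of size $N$, and confidence parameter $\delta$. If $\mathcal P$ is empty, return $\mathbb B$.
>
> 1. Set $\eta=1/40$, $\beta=\log(4N/\delta)$ and $S_c=0$ for every cell $c$.
> 2. Repeat $n=\lceil1280\beta/\sigma^2\rceil$ times:
>    - Let $q$ be the distribution on $[N]$ with $q_i\propto\exp((S_{i,0}+S_{i,1})/2)$. Set $p_{i,0}=p_{i,1}=q_i/2$.
>    - Find a saddle point of $\ \max_\lambda\min_{(f_c\in\overline K_c)_c}\sum_cp_c\|f_c-\mu\|_\lambda^2$, where $\mu:=\sum_cp_cf_c$.
>    - Pull $x\sim\lambda$ and observe $R$.
>    - With $\alpha_c=f_c(x)-\mu(x)$, add $s_c=\eta\big(\alpha_c(R-\mu(x))-\alpha_c^2/2\big)$ to each $S_c$.
>
> **Output:** $\mathcal V=\mathbb B\setminus\bigcup\{K_c:S_c\le-\beta\}$.

**Lemma 2.** *Suppose $\mathcal P$ is $\sigma$-separated. For every $h\in\mathbb B$, with probability at least $1-\delta$, we have $h\in\mathcal V$ and $\mathcal P\cap(\mathcal V\times\mathcal V)=\emptyset$.*

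The subroutine combines known ideas: tests between convex hypotheses (Goldenshluger et al., 2015), cutting edges between conflicting hypotheses (Golovin et al., 2010), and exploration through a minimax program. Chen and Rakhlin (2025) prove a related guarantee for convex hypothesis selection in terms of a decision-estimation coefficient. The new step is to bound the separation by the lower bound (1).

A *claim* at margin $m$ is a pair $(k,f)$ with $f\in\mathcal S_k(m)$. It stands for the statement "if $h\in\mathcal H_k$, then the answer is $a(f)$", and $k$ is its *level*. Its *conflicts* are the pairs $(f,g)$ with $g\in(\mathcal H_k\cap\mathbb B)\setminus C_{a(f)}$. Let $\mathcal P_k(m)$ be the set of conflicts of all claims of level $k$ at margin $m$.

**Lemma 3.** *For every class $\mathcal H_k$, the set $\mathcal P_k(m)$ is $(m/4)$-separated. For $0<\varepsilon<m$, it has an $\varepsilon$-cover of size at most $N_k(\varepsilon)^2$.*

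The main algorithm divides its time among *tracks*. A track $\pi$ has a weight $w_\pi>0$, a top level $k_\pi$, a constant $\nu_\pi$, and a set of claims for each margin. The weights sum to at most one.

Given weights $w_k\ge0$ with $\sum_kw_k\le1$, we use one *plain track* for each $k$ with $w_k>0$. It has weight $w_k$, top level $k$ and $\nu=4$, and it contains all claims of level $k$.

> **Algorithm 2** Model Selection over Arbitrary Classes (Fixed Confidence)
>
> **Input:** Tracks and confidence parameter $\delta$.
>
> 1. For each track $\pi$ and $j\ge0$, set $m_j=2^{-j}$, $\delta_{\pi,j}=\dfrac{\delta w_\pi}{(j+1)(j+2)}$ and
> $$n_{\pi,j}=1280\,\nu_\pi^2\,4^j\Big\lceil2\mathsf E_{k_\pi}\Big(\frac{m_j}{2\nu_\pi}\Big)+\log\frac4{\delta_{\pi,j}}\Big\rceil.$$
> 2. Start with an arbitrary recommendation. For each $(\pi,j)$, in nondecreasing order of $n_{\pi,j}/w_\pi$:
>    - Run Algorithm 1 on a smallest cover of the conflicts of the claims of $\pi$ at margin $m_j$, with $\sigma=m_j/\nu_\pi$ and confidence $\delta_{\pi,j}$. Pad the run to $n_{\pi,j}$ pulls.
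>    - *Accept* each of these claims $(k,f)$ for which $f\in\mathcal V$.
>    - If any claim has been accepted so far, recommend the answer of one with the highest level.

**Theorem 3.** *Consider any nested classes and any question. Simultaneously for all $k\ge k_\star$ with $w_k>0$ and $\rho_k^\star<\infty$, Algorithm 2 with plain tracks has unverifiable sample complexity*
$$O\left(\frac{\rho_k^\star}{w_k}\left[\mathsf E_k\Big(\frac1{16\sqrt{\rho_k^\star}}\Big)+\log\frac{\log(4\rho_k^\star)}{w_k\delta}\right]\right).$$
*If there is a single class $\mathcal H_1$, stopping at the first accepted claim is $\delta$-PAC on $\mathcal H_1\cap\mathbb B$. The stopping time obeys the same bound with probability at least $1-\delta$.*

There is no additive term in $|\mathcal X|$ or in an ambient dimension. For one finite class $\mathcal H$, the bound reads $O(\rho^\star\log(|\mathcal H|\log(4\rho^\star)/\delta))$. Thus, finding the answer in $\mathcal H$ costs at most about $\log|\mathcal H|$ times the lower bound for verifying it in $\mathcal H+\mathcal H-\mathcal H$.

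**Testing Many Levels at Once.** Giving weight to every level makes $1/w_k$ polynomial in $k$. Skipping levels avoids this, but Zhu et al. (2022, Proposition 2) show that moving up a single level can increase the complexity arbitrarily. For best arm identification in cones, one track can serve all levels up to $k$.

For each $k$ with $w_k>0$ and each $L=2^t$, $t\ge0$, define a *merged track*. It has weight $w_k/((t+1)(t+2))$, top level $k$ and $\nu=40\sqrt L$. It contains the claims $(i,f)$ with $i\le k$ such that every suboptimal arm of $f$ has gap in $[2^{-L},2^L]$.

**Lemma 4.** *Consider best arm identification, and suppose all classes are cones. At margin $m$, the conflicts of the merged track $(k,L)$ are $m/(40\sqrt L)$-separated. For $0<\varepsilon<m$, they have an $\varepsilon$-cover of size at most $\exp(2\mathsf E_k(\varepsilon))$.*

The proof uses the gap elimination argument of Fiez et al. (2019) and Zhu et al. (2022), applied to a distribution over hypotheses.

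**Theorem 4.** *Consider best arm identification, and suppose all classes are cones. Let $\rho^\star:=\rho^\star_{k_\star}<\infty$ and $L_\star:=2+\max_{z\ne z_\star}|\log_2\Delta_z|$. For every $k\ge k_\star$ with $w_k>0$, Algorithm 2 with merged tracks has unverifiable sample complexity*
$$O\left(\frac{L_\star\log^2L_\star}{w_k}\,\rho^\star\left[\mathsf E_k\Big(\frac1{230\sqrt{L_\star\rho^\star}}\Big)+\log\frac{L_\star\log(4\rho^\star)}{w_k\delta}\right]\right).$$

Here the complexity is that of the true level $k_\star$. Only the entropy and the weight come from level $k$.

**Corollary 1 (Unknown subset of features).** *Consider best arm identification with arbitrary finite $\mathcal X,\mathcal Z\subset\mathbb R^D$. There is one algorithm such that, for every $s$ and every $s$-sparse instance $h\in\mathbb B$, the unverifiable sample complexity is*
$$\widetilde O\Big(\bar\rho\,\big(s\log(eD/s)+\log(1/\delta)\big)\Big),\qquad\bar\rho:=\max\{1,\rho(h;\mathcal H_{3s})\}.$$
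*The notation hides $L_\star$ and polylogarithmic factors in $s$, $\bar\rho$ and $L_\star$.*

By Theorem 2, the sparsity $3s$ cannot be lowered by even one. By Proposition 1, the factor $s\log(D/s)$ cannot be removed.

**Further Examples.** The entropy bounds below are verified in Appendix B.5.

- *Competing feature maps.* Let $V_1,\dots,V_M$ be arbitrary linear models and $\mathcal H_k=V_1\cup\dots\cup V_k$. With $w_M=1$, Theorem 4 gives $\widetilde O(\rho^\star_{k_\star}\log(M|\mathcal Z|/\delta))$, whatever the dimensions. For a chain of subspaces and bounded means, this recovers Theorem 3 of Zhu et al. (2022) up to logarithmic factors.
- *Unknown rank.* Let $\mathcal H_k$ consist of the $d\times d$ matrices of rank at most $k$, with parameters and actions in the Frobenius unit ball. With $w_k\propto1/(k\log^2(k+1))$, Theorem 3 gives $\widetilde O(k\rho_k^\star(kd+\log(1/\delta)))$. Here $\rho_k(h)$ is at most the complexity against alternatives of rank $3k$.
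- *Unknown width.* Let $\mathcal H_k$ consist of the networks $\sum_{i\le k}v_i\max\{\langle u_i,x\rangle,0\}$ on the unit ball of $\mathbb R^d$, with $|v_i|\le1$ and $\|u_i\|_2\le1$. The same bound holds, with $\rho_k(h)\le\rho(h;\mathcal H_{3k})$.

## 5 FIXED BUDGET SETTING

We now consider best arm identification with a fixed budget. Let $\mathcal G$ be the linear span of all classes, and set
$$\omega(z,z'):=\sup\{u(z)-u(z'):u\in\mathcal G,\ \|u\|_\infty\le1\},\qquad\kappa^\star:=\max_{z\ne z_\star}\frac{\omega(z_\star,z)^2}{\Delta_z^2}.$$
We assume $0<\omega(z,z')<\infty$ for $z\neq z'$. This holds in every transductive linear bandit whose actions span $\mathbb R^D$ and whose classes span all linear functions. When $\mathcal Z\subseteq\mathcal X$, we have $\omega\le2$.

By linear programming duality, there is $v\in\mathbb R^{\mathcal X}$ with $\|v\|_1=\omega(z,z')$ and $u(z)-u(z')=\sum_xv_xu(x)$ for all $u\in\mathcal G$. This gives the design of Elfving (1952). A *duel* between $z$ and $z'$ draws actions independently from $|v|/\|v\|_1$. Arm $z$ wins if $\sum_t\operatorname{sign}(v_{X_t})R_t>0$, and $z'$ wins otherwise.

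Algorithm 3 follows the selection-validation scheme of Zhu et al. (2022), with duels as the validation step. Its grid of confidence levels is that of Balagopalan et al. (2026).

> **Algorithm 3** Model Selection over Arbitrary Classes (Fixed Budget)
>
> **Input:** Total budget $2T$. Set $p=\lfloor\log_2T\rfloor+1$ and $T'=\lfloor T/p\rfloor$.
>
> 1. **Selection.** For $i=0,\dots,p-1$, run Algorithm 2 with $\delta=\exp(-2^i)$ for $T'$ pulls, and record its recommendation.
> 2. **Validation.** Go through the distinct recorded arms, letting each one duel the current winner with $T'$ pulls.
>
> **Output:** The final winner.

**Theorem 5.** *Write the bound of Theorem 3 or Theorem 4 as $A(\Gamma+\log(1/\delta))$, where $A,\Gamma\ge1$ do not depend on $\delta$. If $T'\ge2A\Gamma$, the error probability of Algorithm 3 is at most*
$$\exp\Big(-\frac{T'}{4A}\Big)+p\exp\Big(-\frac{T'}{4\kappa^\star}\Big).$$

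In the nested linear and sparse hierarchies, $A=\widetilde O(\rho^\star_{k_\star})$. The error exponent is then at least $T/(\rho^\star_{k_\star}+\kappa^\star)$, up to logarithmic factors. The second term refers to the largest class, and it is necessary at every instance.

**Proposition 2.** *Suppose that $\mathcal G$ is one of the classes, $\xi_t\sim\mathcal N(0,1)$ and $\|h\|_\infty\le1/3$. There is $g\in\mathcal G\cap\mathbb B$ with a unique best arm such that, for every budget $T$, any algorithm that is correct on $g$ with probability at least $1/2$ errs on $h$ with probability at least $\frac14\exp(-2T/\kappa^\star)$.*

The extra assumption in Theorem 4 of Zhu et al. (2022) forces $\kappa^\star=O(\rho^\star_{d_\star})$. Proposition 2 shows why some such condition is needed. On the instance of their Proposition 2, with rewards divided by three, $\rho^\star_{d_\star}\le18d_\star$, whereas $\kappa^\star=36/\varepsilon^2$ for arbitrarily small $\varepsilon$.

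## 6 DISCUSSION

Instance-dependent model selection in pure exploration does not require linear structure. The classical lower bound controls the sample complexity of an arbitrary class once the class is tripled, and in the sparse hierarchy tripling is exactly what is needed.

Our results have several limits. As in Zhu et al. (2022), the benchmark is the complexity of a $\delta$-PAC learner that is told a class; we do not claim an instance-wise lower bound for unverifiable algorithms. The entropy factor is necessary in the worst case, but it may be loose on a given action set. We assume bounded means and do not treat misspecification. Finally, Algorithm 1 keeps a score for every cell, so it is not computationally efficient in general.

## References

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

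Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*.

Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.

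Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.

Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.

Katz-Samuels, J., Mason, B., Jamieson, K., and Nowak, R. (2021). Practical, provably-correct interactive learning in the realizable setting: The power of true believers. *NeurIPS*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.

Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. *NeurIPS*.

Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*.

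Yavas, R. C. and Tan, V. Y. F. (2024). Fixed-budget best-arm identification in sparse linear bandits. *TMLR*.

Zhu, Y., Katz-Samuels, J., and Nowak, R. (2022). Near instance optimal model selection for pure exploration linear bandits. *AISTATS*. arXiv:2109.05131.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Proof of Theorem 1

Assume $\mathbb E_h[\tau]<\infty$. Let $\lambda$ be proportional to the expected numbers of pulls under $h$. Fix $g\in\mathcal G\setminus C_{a_\star}$. The event $\{\tau<\infty,\widehat a=a_\star\}$ has probability at least $1-\delta$ under $h$ and at most $\delta$ under $g$. The chain rule and data processing for relative entropy give
$$\tfrac12\mathbb E_h[\tau]\,\|h-g\|_\lambda^2\ge\mathrm{kl}(1-\delta,\delta)\ge\log\tfrac1{2.4\delta}.$$
Take the infimum over $g$. ∎

### A.2 Proof of Theorem 2

Split the coordinates into $K$ blocks of size $s$, with basis vectors $e_{j,t}$ for $j\in[K]$ and $t\in[s]$. The targets are $z_j=e_{j,1}$. The actions are the targets, the vector $x_0=\sum_jz_j$, and the vectors $c_{j,t}=D(e_{j,t}-e_{j,1})$ for $t\ge2$.

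Instance $h_i$ has parameter $\sum_te_{i,t}$. It gives reward 1 to $z_i$ and $x_0$, and reward 0 to every other action.

**Step 1: The complexity is at most 48.** Let $\lambda$ put mass $1/3$ on $z_i$, mass $1/3$ on $x_0$, and mass $1/3$ uniformly on the $c_{j,t}$. If $s=1$, place the last third arbitrarily.

Suppose $\theta$ is $(3s-1)$-sparse and $\|\langle\theta,\cdot\rangle-h_i\|_\lambda^2<1/48$. Write $y_j=\theta_{j,1}$, and let $J$ be the set of blocks in which $\theta$ has a zero entry. If $j\in J$ and $y_j\ne0$, then $|\langle\theta,c_{j,t}\rangle|=D|y_j|$ for some $t\ge2$. There are at most $D$ vectors $c_{j,t}$, so the average of $\langle\theta,c_{j,t}\rangle^2$ is at least
$$D\sum_{j\in J}y_j^2\ge\Big(\sum_{j\in J}|y_j|\Big)^2.$$
For $s=1$, we have $y_j=0$ on $J$. In either case,
$$|y_i-1|<\tfrac14,\qquad\Big|\sum_jy_j-1\Big|<\tfrac14,\qquad\sum_{j\in J}|y_j|<\tfrac14.$$
In particular, $y_i>3/4$ and $i\notin J$. Three blocks outside $J$ would require $3s$ nonzero entries, so at most one block $j\ne i$ lies outside $J$. For such a block, the three inequalities give $|y_j|<3/4$. Hence $z_i$ is the unique best arm of $\theta$, which proves $\rho(h_i;\mathcal H_{3s-1})\le48$.

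**Step 2: Search is expensive.** Let $g$ give reward 1 to $x_0$ and 0 to all other actions. Couple the runs under $g$ and $h_i$ so that they agree until $z_i$ is pulled. Then
$$\sum_i\mathbb P_{h_i}(\widehat z=z_i)\le\sum_i\mathbb P_g(\widehat z=z_i\text{ or }z_i\text{ is pulled})\le n+1.$$
The left side is at least $K/2$. ∎

### A.3 Proof of Proposition 1

Each word in $[q]^s$ has at most $2^sq^{s/2}$ words at Hamming distance below $s/2$. Greedy selection therefore gives a code $\mathcal W$ with minimum distance at least $s/2$ and $|\mathcal W|\ge(q/4)^{s/2}\ge q^{3s/8}$.

Split the coordinates into $s$ blocks of size $q$. Let $\mathcal Z$ contain the block-wise one-hot encodings of the codewords. Let $\mathcal X$ contain all vectors with entries $\pm1$ on one block and zeros elsewhere. The instances have parameters $\varepsilon z$ for $z\in\mathcal Z$.

The uniform design has second moment matrix $I/s$. Two codewords at distance $r\ge s/2$ have gap $\varepsilon r$, and their encodings have squared distance $2r$. By Cauchy–Schwarz, a perturbation $u$ that closes this gap has $\|u\|_\lambda^2\ge\varepsilon^2r^2/(2rs)\ge\varepsilon^2/4$. Thus $\rho(h;\mathcal H_D)\le4/\varepsilon^2$.

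Every action has mean $\pm\varepsilon$. The relative entropy of $n$ rounds under any instance with respect to the zero instance is therefore $n\varepsilon^2/2$. Fano's inequality gives $1/2\le(n\varepsilon^2/2+\log2)/\log|\mathcal W|$. Since $2\log2\le\frac14\log q$, we obtain $n\varepsilon^2\ge\frac s8\log q$. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Proof of Lemma 2

**Step 1: The saddle point.** The objective equals $\sum_x\lambda_x\operatorname{Var}_{c\sim p}f_c(x)$. It is continuous, linear in $\lambda$ and convex in $(f_c)$, and the domains are compact and convex. A saddle point therefore exists; for definiteness, take the one of least Euclidean norm. Its value is $v=\max_x\operatorname{Var}_{c\sim p}f_c(x)$.

For any $\varepsilon'>\sigma/2$, choose $g_c\in K_c$ with $\|g_c-f_c\|_\infty\le\varepsilon'$. With $i\sim q$, the pair $(g_{i,0},g_{i,1})$ is a random pair in $\mathcal P$. By separation, $g_c(x)$ has standard deviation at least $\sigma$ under $c\sim p$ for some $x$. Then $f_c(x)$ has standard deviation at least $\sigma-\varepsilon'$. Letting $\varepsilon'\downarrow\sigma/2$ gives
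$$v\ge\sigma^2/4.\tag{3}$$

The derivative of the objective in $f_c$ along a direction $u$ is $2p_c\langle f_c-\mu,u\rangle_\lambda$, and $p_c>0$. If $h\in K_c$, optimality along $u=h-f_c$ gives
$$\langle f_c-\mu,h-\mu\rangle_\lambda\ge\|f_c-\mu\|_\lambda^2.\tag{4}$$

**Step 2: One round.** Condition on the past and on $x$. Let $b=h(x)-\mu(x)$, so that $|b|\le2$ and $|\alpha_c|\le2$. By sub-Gaussianity, $\mathbb E[e^{\pm s_c}\mid x]\le e^y$, where
$$y=\pm\eta(\alpha_cb-\alpha_c^2/2)+\eta^2\alpha_c^2/2.$$
We have $|y|\le(3+\eta)\eta|\alpha_c|\le1$, so $e^y\le1+y+y^2$. Since $(3+\eta)^2+1/2\le10=1/(4\eta)$,
$$\mathbb E[e^{\pm s_c}\mid x]\le1\pm\eta(\alpha_cb-\alpha_c^2/2)+\eta\alpha_c^2/4.$$

Now average over $x\sim\lambda$. With the minus sign, (4) gives
$$\mathbb E[e^{-s_c}]\le1\quad\text{whenever }h\in K_c.\tag{5}$$
With the plus sign, the identity $\sum_cp_c\alpha_c=0$ and (3) give
$$\sum_cp_c\,\mathbb E[e^{s_c}]\le1-\eta v/4\le1-\sigma^2/640.\tag{6}$$

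**Step 3: The true function survives.** By (5) and Markov's inequality, a cell containing $h$ ends with $S_c\le-\beta$ with probability at most $e^{-\beta}$. Hence $\mathbb P(h\notin\mathcal V)\le2Ne^{-\beta}=\delta/2$.

**Step 4: No pair survives.** Let $\Phi=\sum_i\exp((S_{i,0}+S_{i,1})/2)$. In one round, $\Phi$ is multiplied by
$$\sum_iq_ie^{(s_{i,0}+s_{i,1})/2}\le\sum_cp_ce^{s_c}.$$
By (6), its final value has expectation at most $Ne^{-n\sigma^2/640}\le Ne^{-2\beta}$.

If a pair of $\mathcal P$ lies in $\mathcal V\times\mathcal V$, then some $i$ has both scores above $-\beta$, and so $\Phi>e^{-\beta}$. This has probability at most $Ne^{-\beta}=\delta/4$. ∎

### B.2 Proof of Lemma 3

**Step 1: Separation.** We decouple the design from the hypotheses by independent sampling, as in the analysis of Thompson sampling (Russo and Van Roy, 2016).

Let $(f_i,g_i)$, $i=1,2,3$, be independent copies of a finitely supported random pair in $\mathcal P_k(m)$. Let $F_i$ be a uniformly chosen member of the $i$-th pair. The functions $f_3$ and $g_3$ do not share an answer region. Hence at least one of the triples $(f_1,f_2,f_3)$ and $(f_1,f_2,g_3)$ does not lie in one region. By Lemma 1,
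$$m^2\le\sum_{\varphi\in\{f_3,g_3\}}\Big(\|f_2-\varphi\|^2_{\lambda_{f_1}}+\|f_1-\varphi\|^2_{\lambda_{f_2}}\Big).$$
In each term, the design is independent of the two functions it compares. Taking expectations, with $\bar\lambda:=\mathbb E[\lambda_{f_1}]$, gives
$$m^2\le4\,\mathbb E\|f_2-F_3\|_{\bar\lambda}^2\le8\,\mathbb E\|F_2-F_3\|_{\bar\lambda}^2=16\sum_x\bar\lambda_x\operatorname{Var}F_3(x).$$
Some action therefore has variance at least $m^2/16$.

**Step 2: Covers by small sets.** Let $U_1,U_2,\dots\subseteq\mathcal H_k\cap\mathbb B$ be a smallest cover by sets of diameter at most $\varepsilon<m$. If $f,f'\in U_i\cap\mathcal S_k(m)$, then (2) with $u=f'-f$ shows that they have the same answer $a_i$. The nonempty products
$$(U_i\cap\mathcal S_k(m))\times(U_j\setminus C_{a_i})$$
have union $\mathcal P_k(m)$. Their factors have diameter at most $\varepsilon$, so they are $\varepsilon$-convex.

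**Step 3: Covers by convex sets.** Consider best arm identification, and suppose $\mathcal H_k$ is a cone. For $f\in C_z$, a design $\lambda$ satisfies (2) if and only if
$$m\,|u(z)-u(z')|\le(f(z)-f(z'))\,\|u\|_\lambda\quad\text{for all }u\in\mathcal H_k-\mathcal H_k,\ z'\ne z.\tag{7}$$
Indeed, (7) and $\|u\|_\lambda<m$ imply $f\pm u\in C_z$. Conversely, if $u$ violates (7), rescale it, changing its sign if necessary, so that $u(z')-u(z)=f(z)-f(z')$. Then $\|u\|_\lambda<m$ and $f+u\notin C_z$.

For fixed $u$ and $z'$, inequality (7) is either trivial or a lower bound on
$$\log(f(z)-f(z'))+\tfrac12\log\sum_x\lambda_xu(x)^2.$$
This function is jointly concave in $(f,\lambda)$. Hence the pairs $(f,\lambda)$ with $f\in C_z$ that satisfy (7) form a convex set, and so does their projection onto $f$.

If $\mathcal H_k$ is a union of convex cones $V_1,\dots,V_{M_k}$, it follows that each set $\mathcal S_k(m)\cap V_i\cap C_z$ is convex. The nonempty products
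$$(\mathcal S_k(m)\cap V_i\cap C_z)\times\{g\in V_j\cap\mathbb B:g(z')\ge g(z)\},\qquad z'\ne z,$$
form a cover with convex cells, of size at most $M_k^2|\mathcal Z|^2$. Taking the smaller of the two covers proves the lemma. ∎

### B.3 Proof of Lemma 4

**Step 1: The cover.** Take the covers of Appendix B.2 for all levels $i\le k$, and impose the gap constraint on each first factor. A set of diameter at most $\varepsilon$ keeps that property. A convex subset of $C_z$ stays convex, because the constraint is linear on $C_z$. The total size is at most $\sum_{i\le k}N_i(\varepsilon)^2\le\exp(2\mathsf E_k(\varepsilon))$.

**Step 2: Consequence of small variance.** Let $\sigma=m/(40\sqrt L)$. Suppose, for a contradiction, that some finitely supported random conflict $(f,g)$ has $\operatorname{Var}F(x)<\sigma^2$ for all $x$. Assign to each pair in the support the level of a claim that generates it.

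Let $\mu=\mathbb EF$. By Markov's inequality, every design $\lambda$ satisfies
$$\mathbb P\Big(\max\{\|f-\mu\|_\lambda,\|g-\mu\|_\lambda\}>\frac m{16}\Big)\le\frac{512\sigma^2}{m^2}=\frac{0.32}L.\tag{8}$$

**Step 3: The induction.** Let $\gamma_r=2^{L-r}$ and $\Delta_f(z)=\max_{z'\in\mathcal Z}f(z')-f(z)$. For $r=0,\dots,2L+1$, we construct a set of pairs $\Omega_r$ and a set of targets $\mathcal Z_r$ such that:

1. $\mathbb P(\Omega_r)\ge1-0.32r/L$, which is positive because $2L+1\le3L$;
2. for every $(f,g)\in\Omega_r$, all maximizers of $f$ and of $g$ over $\mathcal Z$ lie in $\mathcal Z_r$;
3. for every $(f,g)\in\Omega_r$ and $z\in\mathcal Z_r$, we have $\Delta_f(z)\le\gamma_r$.

For $r=0$, take the whole support and $\mathcal Z_0=\mathcal Z$.

Given $\Omega_r$, pick a pair $(f^\circ,g^\circ)\in\Omega_r$ of highest level $i$. Let $\lambda$ be the design of $f^\circ$ at that level. By (7) and property 3,
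$$|u(z)-u(z')|\le2\gamma_r\|u\|_\lambda/m\quad\text{for all }u\in\mathcal H_i-\mathcal H_i\text{ and }z,z'\in\mathcal Z_r.$$
Let $\Omega_{r+1}$ contain the pairs of $\Omega_r$ whose two members are both within $m/16$ of $\mu$ in $\|\cdot\|_\lambda$. Property 1 follows from (8).

Any two functions $\varphi,\varphi'$ that occur in pairs of $\Omega_{r+1}$ belong to $\mathcal H_i$ and satisfy $\|\varphi-\varphi'\|_\lambda\le m/8$. Hence
$$\big|(\varphi(z)-\varphi(z'))-(\varphi'(z)-\varphi'(z'))\big|\le\gamma_r/4\quad\text{for all }z,z'\in\mathcal Z_r.\tag{9}$$
Fix $(f_0,g_0)\in\Omega_{r+1}$ and set $\mathcal Z_{r+1}=\{z\in\mathcal Z_r:\Delta_{f_0}(z)\le\gamma_r/4\}$.

If $z$ maximizes such a function $\varphi$, apply (9) to $\varphi$ and $f_0$, at $z$ and the best arm of $f_0$. This gives $\Delta_{f_0}(z)\le\gamma_r/4$, which is property 2. If $(f,g)\in\Omega_{r+1}$ and $z\in\mathcal Z_{r+1}$, apply (9) to $f$ and $f_0$, at $z$ and the best arm of $f$. This gives $\Delta_f(z)\le\Delta_{f_0}(z)+\gamma_r/4\le\gamma_{r+1}$, which is property 3.

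**Step 4: The contradiction.** Take $(f,g)\in\Omega_{2L+1}$. Since $\gamma_{2L+1}<2^{-L}$, the set $\mathcal Z_{2L+1}$ contains only the best arm of $f$. By property 2, this arm is the unique maximizer of $g$. Thus $g\in C_{a(f)}$, so $(f,g)$ is not a conflict. ∎

### B.4 Proofs of Theorems 3 and 4

**Step 1: The good event.** By Lemmas 3 and 4, each run $(\pi,j)$ meets the hypothesis of Lemma 2 and needs at most $n_{\pi,j}$ pulls. We have $\sum_{\pi,j}\delta_{\pi,j}\le\delta$. With probability at least $1-\delta$, the conclusion of Lemma 2 therefore holds in every run. We work on this event.

**Step 2: Correctness.** Suppose a claim $(i,f)$ with $i\ge k_\star$ is accepted. Both $f$ and $h$ lie in the output of that run, so $(f,h)$ is not a conflict. Since $h\in\mathcal H_i\cap\mathbb B$, we conclude that $h\in C_{a(f)}$.

Thus the recommendation is correct from the moment any claim of level at least $k_\star$ is accepted. With a single class, the same argument applies to every true function in $\mathcal H_1\cap\mathbb B$, which proves the $\delta$-PAC statement.

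**Step 3: Locating a good run.** For Theorem 3, let $\pi$ be the plain track $k$, and set $i=k$. For Theorem 4, let $\pi$ be the merged track $(k,L)$ with $L_\star\le L<2L_\star$, and set $i=k_\star$.

Put $\rho=\rho_i^\star$, and let $j$ be the least integer with $4^j\ge\rho$. Then $j\geq0$ and $4^j<4\rho$. The pair $(i,h)$ is a claim of $\pi$ at margin $m_j$. Since $h\in\mathcal V$, run $(\pi,j)$ accepts it.

**Step 4: Sample complexity.** Let $Q=n_{\pi,j}/w_\pi$. Every run $(\pi',j')$ up to and including this one has $n_{\pi',j'}\le w_{\pi'}Q$. Within a track, successive lengths grow by a factor of at least four. These runs therefore use at most $\frac43Q\sum_{\pi'}w_{\pi'}\le\frac43Q$ pulls. The same count shows that the ordering in Algorithm 2 is well defined. Finally,
$$Q=O\left(\frac{\nu_\pi^2\,\rho}{w_\pi}\left[\mathsf E_k\Big(\frac1{4\nu_\pi\sqrt\rho}\Big)+\log\frac{\log(4\rho)}{w_\pi\delta}\right]\right).$$
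For a plain track, $\nu_\pi=4$ and $w_\pi=w_k$. For the merged track, $4\nu_\pi\le230\sqrt{L_\star}$ and $1/w_\pi=O(w_k^{-1}\log^2L_\star)$. Substituting these values proves both theorems. ∎

### B.5 Proofs of Corollary 1 and the Examples

We use the volumetric bound: the unit ball of a seminorm in dimension $n$ is covered by $(1+2/r)^n$ balls of radius $r$ centered in it.

**Sparse models.** For each $i$, the class $\mathcal H_i$ is a union of $\binom Di$ subspaces of dimension at most $i$. Hence
$$\mathsf E_k(\varepsilon)\le k\log(eD/k)+k\log(1+4/\varepsilon).$$
For $0\le t\le\lceil\log_2D\rceil$, give weight $1/((t+1)(t+2))$ to level $\min\{2^t,D\}$. One of these levels $k$ lies in $[s,2s)$ and has $1/w_k=O(\log^2(2s))$. Theorem 4 now gives Corollary 1, since $h+\mathcal H_{k_\star}-\mathcal H_{k_\star}\subseteq\mathcal H_{3s}$.

**Feature maps.** We have $N_k(\varepsilon)\le k|\mathcal Z|$, so $\mathsf E_M(\varepsilon)\le\log(M^2|\mathcal Z|)$.

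**Low rank.** Write the parameter as $UV^\top$ with $U,V\in\mathbb R^{d\times k}$, $\|U\|_{\mathrm{op}}\le1$ and $\|V\|_F\le1$. Covering each factor at radius $\varepsilon/4$ in its own norm gives $N_k(\varepsilon)\le(1+8/\varepsilon)^{2dk}$.

**Networks.** Covering each $u_i$ and $v_i$ at radius $\varepsilon/(4k)$ gives $N_k(\varepsilon)\le(1+8k/\varepsilon)^{k(d+1)}$. ∎

## C OMITTED PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5

**Step 1: Selection.** Since $1\le T'/(2A)\le T$, some $i\in\{0,\dots,p-1\}$ satisfies $T'/(4A)<2^i\le T'/(2A)$. For this $i$, we have $A(\Gamma+2^i)\le T'$. The corresponding run records $z_\star$ except with probability $\exp(-2^i)\le\exp(-T'/(4A))$.

**Step 2: Validation.** Consider a duel between $z_\star$ and $z$, with the sign oriented in favor of $z_\star$. Each summand has conditional mean $\Delta_z/\omega(z_\star,z)\ge1/\sqrt{\kappa^\star}$. It is a variable in $[-1,1]$ plus conditionally 1-sub-Gaussian noise, so it has variance proxy 2. Hence $z_\star$ loses with probability at most $\exp(-T'/(4\kappa^\star))$. There are fewer than $p$ duels, and a union bound completes the proof. ∎

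### C.2 Proof of Proposition 2

Let $z$ attain the maximum in $\kappa^\star$, and let $u\in\mathcal G$ with $\|u\|_\infty\le1$ attain $\omega(z_\star,z)$. The function $h-1.2\,u/\sqrt{\kappa^\star}$ strictly prefers $z$ to $z_\star$.

Because $\omega>0$, the functions with ties form finitely many proper subspaces of $\mathcal G$. A small perturbation therefore gives $g\in\mathcal G$ with a unique best arm other than $z_\star$ and $\|g-h\|_\infty^2\le2/\kappa^\star$. Moreover, $\Delta_z\le\omega(z_\star,z)\|h\|_\infty$ implies $1/\sqrt{\kappa^\star}\le1/3$, so $g\in\mathbb B$.

Let $\mathcal E=\{\widehat z\ne z_\star\}$. By assumption, $\mathbb P_g(\mathcal E)\ge1/2$. The chain rule and data processing give
$$\frac T{\kappa^\star}\ge\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_h)\ge\frac12\log\frac1{\mathbb P_h(\mathcal E)}-\log2.$$
Rearranging yields $\mathbb P_h(\mathcal E)\ge\frac14\exp(-2T/\kappa^\star)$. ∎
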